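\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\bool}{\mathbf{Bool}}
\newcommand{\sett}{\mathbf{Set}}
\newcommand{\true}{\mathbf{True}}
\newcommand{\false}{\mathbf{False}}
\newcommand{\The}{\mathbf{The}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\says}[1]{\ulcorner #1\urcorner}

\title{Definite Descriptions, Isomorphism Congruence, and Set-Theoretic Type Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mathematicians speak of \emph{the} algebraic closure of a field, although it is unique only up to an isomorphism that is not itself unique. McAllester proved that the well-formed expressions of a set-theoretic dependent type theory respect isomorphism. We extend this theorem to a language with definite descriptions up to isomorphism. A description can be formed for any type that has exactly one isomorphism class and is closed under transport along bijections of its carrier sets. The second condition holds for every type of the original language. Descriptions may have parameters and may be nested, and the resulting terms need not be functorial. We also prove a converse. A construction between types of the original language, with closed domain and definable in set theory without parameters, is given up to isomorphism by a term if and only if every isomorphism of inputs extends to the outputs. Without descriptions the converse is false.
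\end{abstract}

\section{Introduction}

Every field $F$ has an algebraic closure, and any two closures are isomorphic over $F$. On this basis mathematicians write $\overline F$, build further objects such as the absolute Galois group, and take for granted that isomorphic fields give isomorphic results. Can a formal language allow this practice and still guarantee, by well-formedness alone, that its expressions respect isomorphism?

McAllester \cite{M20} gives a dependent type theory in which every construct has its ordinary set-theoretic meaning. We call it the base language. His main theorem is isomorphism congruence: a well-formed term takes isomorphic arguments to isomorphic values. The base language cannot name a structure by its axioms. Definite descriptions ``up to isomorphism'' were proposed as an extension in \cite[section 6]{M14}. The later system of \cite{M21} has a description operator only for a uniquely determined element of a set.

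There are two obstacles to the extension. First, the existing treatments make terms functorial. This is true of the base language and of the groupoid model \cite{HoS}. Similarly, unique choice in univalent foundations \cite{UF} names a structure when it is unique up to a \emph{unique} isomorphism. But algebraic closures, with their embeddings, cannot be chosen functorially \cite{HS1}. Second, one cannot simply appeal to a choice function. As we show in section~\ref{sec:examples}, a badly chosen representative lets a well-formed term name an element of an abstract two-element set.

The main result of this paper, Theorem~\ref{thm:congruence}, is isomorphism congruence for the base language extended with descriptions $\The(\sigma)$. The type $\sigma$ must have exactly one isomorphism class, and its members may have arbitrary automorphisms. Descriptions and isomorphism formulas are formed at types that are closed under transport along bijections of their carrier sets. This covers every base type, so the theorem contains that of \cite{M20}. It also covers types whose axioms and parameters contain further descriptions. To our knowledge, congruence has not previously been proved for a dependent type theory with such descriptions.

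Theorem~\ref{thm:converse} is a converse. Consider constructions whose inputs range over a closed base type and whose outputs lie in a base type that may depend on the input. Up to isomorphism, the terms give exactly those constructions that are definable in set theory without parameters and for which every isomorphism of inputs extends to the outputs. A single description always suffices.

The idea of the proof is to build the carriers of a described structure from atoms reserved for that class of structures. Every replacement of the unreserved atoms then extends to the reserved ones so as to commute with all descriptions at once. The extension involves choices which need not be compatible with composition, but congruence does not require such compatibility.

Several ingredients come from earlier work. Our commutation lemma is modeled on the one in \cite{M20}. Supports and fresh atoms are standard in permutation models and nominal sets \cite{Pitts}. The requirement that isomorphisms of inputs extend to outputs is part of Hodges and Shelah's notion of a construction \cite{HS1,HS2}. For \emph{properties} of first-order structures, the converse is V\"a\"an\"anen's theorem on sort logic \cite{Vaa,KV}, and Lemma~\ref{lem:definability} adapts it to dependent types. For computable transformations of finite databases, Abiteboul and Kanellakis \cite{AK} obtained completeness by allowing a choice among isomorphic copies. Our four-cycle example is essentially theirs, and the group-theoretic obstruction behind it is analyzed in \cite{VdB}. Choice from an automorphism orbit is also used in finite model theory \cite{LS}.

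Section~\ref{sec:overview} presents the language, its rules and two examples. Section~\ref{sec:semantics} defines the semantics. Section~\ref{sec:congruence} proves isomorphism congruence and section~\ref{sec:converse} proves the converse. The proofs do not rely on results from the papers just cited.

\section{An Overview of Type Theory with Descriptions}
\label{sec:overview}

\subsection{The Constructs}

The base language has variables and the following constructs.
\begin{itemize}
\item The class $\sett$ of all sets and the set $\bool$ of the two truth values.
\item Pairs $\tuple{u,v}$, projections $\pi_i(u)$, functions $\lambda x{:}\sigma\;e[x]$ and applications $f(u)$.
\item Set-theoretic equations $u=v$, Boolean connectives, and formulas $\forall x{:}\sigma\;\Phi[x]$. The existential quantifier is an abbreviation.
\item Dependent pair types $\sum_{x:\sigma}\tau[x]$, dependent function types $\prod_{x:\sigma}\tau[x]$, and subtypes $S_{x:\sigma}\Phi[x]$. The last denotes the members of $\sigma$ satisfying $\Phi$. We write $\sigma\times\tau$ and $\sigma\to\tau$ in the non-dependent case.
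\end{itemize}
The full language has two more.
\begin{itemize}
\item The formula $u=_\sigma v$ says that $u$ and $v$ are isomorphic members of $\sigma$.
\item The description $\The(\sigma)$ denotes a member of a type $\sigma$ that has exactly one isomorphism class.
\end{itemize}

A \emph{class expression} is $\sett$, or a pair type $\sum_{x:\sigma}\tau$ in which $\sigma$ or $\tau$ is a class expression, or a subtype of a class expression. All other expressions, including descriptions, are \emph{set-level}. Within an expression, a class expression may appear only as a type argument of $\sum$, $S$, $\forall$, $=_\sigma$ or $\The$. We identify expressions that differ in the names of bound variables.

For a word $p$ over $\{1,2\}$, let $u|p$ be the result of applying to $u$ the projections listed in $p$, from left to right. Each type has a finite list of \emph{carrier positions}. A set-level type has none, $\sett$ has the empty word, and $S_{x:\sigma}\Phi$ has those of $\sigma$. The type $\sum_{x:\sigma}\tau$ has the words $1p$ for the positions $p$ of $\sigma$, followed by the words $2p$ for the positions $p$ of $\tau$. If $p_1,\ldots,p_n$ are the carrier positions of $\sigma$, the \emph{carriers} of a member $u$ of $\sigma$ are the sets $u|p_1,\ldots,u|p_n$. As in Bourbaki \cite{Bou}, an isomorphism is a system of bijections between carriers that takes one structure to the other.

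\subsection{The Inference Rules}

Informally, a type is \emph{transportable} if its members can be moved along arbitrary bijections of their carriers without leaving the type. For transportable $\sigma$ and $\tau$ we will justify the description rule
\[
\frac{\Gamma\models\exists x{:}\sigma\;\forall y{:}\sigma\;\;x=_\sigma y}{\Gamma\models\The(\sigma):\sigma}
\]
and, for $x$ not free in $\tau$, the congruence rule
\[
\frac{\Gamma;x{:}\sigma\models e[x]:\tau\qquad\quad\Gamma\models u=_\sigma v}{\Gamma\models e[u]=_\tau e[v]}.
\]
Here $\Gamma$, $e$, $u$ and $v$ belong to the full language.

Transportability can usually be read from the syntax. Call an expression \emph{explicit} if each description in it lies inside a formula. By this we mean inside an equation, an isomorphism formula, a connective, a quantified formula or the condition of a subtype. All base types are explicit. Section~\ref{sec:transport} shows that explicit types are transportable and remain so when arbitrary terms are substituted for their free variables.

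For example, under $F{:}\mathrm{Field}$ let
\[
\mathrm{Cl}[F]\;\equiv\;\sum_{L:\mathrm{Field}}\;S_{i:\pi_1(F)\to\pi_1(L)}\;\Phi[F,L,i]
\]
where $\Phi$ says that $i$ makes $L$ an algebraic closure of $F$. The only carrier is that of $L$, so isomorphism at this type is isomorphism over $F$. By Steinitz's theorem $\The(\mathrm{Cl}[F])$ is well-formed. The absolute Galois group of $F$ is then a term, and its invariance under isomorphism is an instance of the congruence rule.

The type of pairs of a field $F$ and an element of the carrier of $\The(\mathrm{Cl}[F])$ is not explicit, since it uses a varying carrier that it does not declare. Such types may be used in declarations and quantifiers, but we make no claim that they are transportable. To speak of their isomorphisms one declares the closure as a component.

\subsection{Choice Functions and Functors}
\label{sec:examples}

Let $\mathrm{Two}$ be the subtype of $\sett$ consisting of the two-element sets. Under $w{:}\mathrm{Two}$, the type of pairs $\tuple{s,f}$ with $s$ a set and $f$ a bijection from $s$ to $w$ has one isomorphism class. Suppose that its description always denoted a pair with $s=\bool$. Typing in this theory is semantic, so $f$ would have type $\bool\to w$ and $f(\true)$ would be a term of type $w$. The formula $y=f(\true)$ would then distinguish two isomorphic pointed sets. So the choice of representatives matters.

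Next let $\mathrm{Cyc}[w]$ be the type of all $\tuple{s,\tuple{r,q}}$ where $s$ is a four-element set, $r:s\to s$ is a four-cycle, and $q:s\to w$ satisfies $q(r(y))\neq q(y)$ for all $y$. This type also has one isomorphism class, so
\[
w{:}\mathrm{Two}\models\The(\mathrm{Cyc}[w]):\mathrm{Cyc}[w].
\]
The automorphisms of the combined structure $(w,s,r,q)$ are given by the powers of $r$, and the odd powers exchange the elements of $w$. If the description acted functorially on isomorphisms of $w$, the quotient map $\mathbb Z/4\to\mathbb Z/2$ would split. Thus the description rule has no interpretation in which terms act functorially on the usual isomorphisms.

\section{A Rigorous Semantics}
\label{sec:semantics}

\subsection{Values and Templates}

We work in ZFC and, as in \cite{M20}, fix a Grothendieck universe $V=V_\kappa$ with $\kappa$ inaccessible. A set is \emph{small} if its cardinality is below $\kappa$. The \emph{basic values} are those of \cite{M20}. They are generated from the atoms $\tuple{\texttt{atom},x}$, for $x\in V$, and the two truth values by forming pairs, small sets and small functions. Each kind of value has its own tag. Tags are fixed hereditarily finite sets, and we usually suppress them.

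\emph{Patterns} are generated in the same way with two changes. There are additional leaves $[j,\alpha]$, called \emph{names}, with a \emph{sort} $j\in\mathbb N$ and an index $\alpha<\kappa$. Also, the function tag may be placed on any small binary relation. The patterns \emph{occurring} in $t$ are $t$ itself and those occurring in its components, members, arguments and values. Nothing occurs strictly inside an atom. We write $N(t)$ for the set of names occurring in $t$.

A map from some atoms and names to patterns acts on all patterns by replacing leaves. Relations are allowed because a replacement may identify two arguments of a function. For a map $f$ on names we write the result as $t[f]$. A \emph{labeling} of $t$ is a map from $N(t)$ to basic values that is injective on each sort.

\begin{definition}[Templates and Isomorphisms]
Let $C$ be a class of basic values with a list of positions $p_1,\ldots,p_n$. A \emph{template} of $C$ is a pattern $t$ such that
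\begin{itemize}
\item each $t|p_j$ is a set $\{[j,\alpha]:\alpha<\lambda_j\}$ with $\lambda_j$ a cardinal, and no other names occur in $t$;
\item $t[f]\in C$ for every labeling $f$ of $t$.
\end{itemize}
The class $C$ is \emph{transportable} if every member has the form $t[f]$ for a template $t$ and a labeling $f$. If $u=t[f]$ and $v=t[g]$ for a template $t$ and labelings $f$ and $g$, the $n$ bijections $f([j,\alpha])\mapsto g([j,\alpha])$ form an \emph{isomorphism} from $u$ to $v$.
\end{definition}

The class denoted by a type always comes with the carrier positions of that type. For example, a template of the class of groups is a group whose elements are names. When $n=0$ the templates are just the members of $C$, and isomorphism is equality.

\subsection{Reserved Atoms}

Let $G(t)$ be the group of sort-preserving permutations of $N(t)$. For $\rho\in G(t)$ we write $\rho t$ for $t[\rho]$, so that $(\rho t)[f]=t[f\circ\rho]$. An \emph{orbit} is a set $K=\{\rho t:\rho\in G(t)\}$ where $t$ is any pattern. We write $N(K)$ and $G(K)$ for $N(t)$ and $G(t)$. Orbits belong to $V$, and the templates of a class form a union of orbits.

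For each orbit $K$ and each $\nu\in N(K)$ we reserve the atom
\[
\pt(K,\nu)=\tuple{\texttt{atom},\tuple{\texttt{point},K,\nu}}.
\]
These atoms are called \emph{points}. All other atoms are called \emph{free}, and there are $\kappa$ of them. If $\pt(K',\nu)$ occurs in a member of $K$, then $K'$ has smaller set-theoretic rank than $K$.

A \emph{selector} is a function $T$ with $T(K)\in K$ for every orbit $K$. We fix one and put
\[
d(K)=T(K)[\nu\mapsto\pt(K,\nu)].
\]
Section~\ref{sec:independence} shows that well-formedness and validity do not depend on the selector.

\subsection{The Value Function and Well-Formedness}

Let $\gamma$ assign basic values to finitely many variables, including the free variables of $e$. We define $\val e\gamma$ by recursion on $e$. It is a basic value if $e$ is set-level and a class of basic values otherwise. The base constructs have their usual set-theoretic meanings. In particular, $\sett$ denotes the class of basic values tagged as sets, and $\forall x{:}\sigma\;\Phi$ is true at $\gamma$ when $\Phi$ is true at $\gamma[x:=u]$ for every $u\in\val\sigma\gamma$. The new clauses are as follows.
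\begin{itemize}
\item $\val{u=_\sigma v}\gamma$ is $\true$ if there is an isomorphism from $\val u\gamma$ to $\val v\gamma$ in $\val\sigma\gamma$, and is $\false$ otherwise.
\item $\val{\The(\sigma)}\gamma$ is $d(K)$ if the templates of $\val\sigma\gamma$ form a single orbit $K$.
\end{itemize}
Thus the value of a description depends only on the class described and its carrier positions. To make the recursion total, a clause that does not apply yields $\false$, and a basic value that is not a set is treated as having no members. These defaults will not arise for well-formed expressions.

A context $\Gamma$ is a list of declarations $x{:}\sigma$ and assumptions $\Phi$, and $\val\Gamma$ is the class of assignments to its variables that satisfy them. Well-formedness is defined inductively, using the following notation. A \emph{type under $\Gamma$} is an expression well-formed under $\Gamma$ that is a class expression or denotes a set at every $\gamma\in\val\Gamma$. It is \emph{transportable under $\Gamma$} if its value at every such $\gamma$ is transportable. We write $\Gamma\models e:\sigma$ if $e$ is set-level and well-formed under $\Gamma$, $\sigma$ is a type under $\Gamma$, and $\val e\gamma\in\val\sigma\gamma$ for every $\gamma\in\val\Gamma$. We write $\Gamma\models\Phi$ if $\Gamma\models\Phi:\bool$ and $\Phi$ is true at every $\gamma\in\val\Gamma$.

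\begin{itemize}
\item[(W1)] The empty context is well-formed. So is $\Gamma;x{:}\sigma$ if $\sigma$ is a type under $\Gamma$ and $x$ is new, and so is $\Gamma;\Phi$ if $\Gamma\models\Phi:\bool$.
\end{itemize}
Under a well-formed context $\Gamma$ the following expressions are well-formed.
\begin{itemize}
\item[(W2)] $\sett$, $\bool$ and the variables declared in $\Gamma$.
\item[(W3)] $\sum_{x:\sigma}\tau$ if $\sigma$ is a type under $\Gamma$ and $\tau$ is a type under $\Gamma;x{:}\sigma$. Also $\prod_{x:\sigma}\tau$ if in addition $\sigma$ and $\tau$ are set-level.
\item[(W4)] $S_{x:\sigma}\Phi$ and $\forall x{:}\sigma\;\Phi$ if $\Gamma;x{:}\sigma\models\Phi:\bool$.
\item[(W5)] Boolean combinations of expressions of type $\bool$.
\item[(W6)] $\tuple{u,v}$ if $u$ and $v$ are set-level and well-formed. Also $\pi_i(u)$ if $\Gamma\models u:\sum_{x:\sigma}\tau$.
\item[(W7)] $\lambda x{:}\sigma\;e$ if $\sigma$ is set-level and $\Gamma;x{:}\sigma\models e:\tau$. Also $f(u)$ if $\Gamma\models f:\prod_{x:\sigma}\tau$ and $\Gamma\models u:\sigma$.
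\item[(W8)] $u=v$ if $\Gamma\models u:\sigma$ and $\Gamma\models v:\sigma$ for some set-level $\sigma$.
\item[(W9)] $u=_\sigma v$ if $\Gamma\models u:\sigma$ and $\Gamma\models v:\sigma$ and $\sigma$ is transportable under $\Gamma$.
\item[(W10)] $\The(\sigma)$ if $\sigma$ is a transportable type under $\Gamma$ and $\Gamma\models\exists x{:}\sigma\;\forall y{:}\sigma\;x=_\sigma y$.
\end{itemize}
Clauses (W1) through (W8) are the formation conditions of \cite{M20}. By induction on formation we mean induction on the least family of judgments closed under (W1) through (W10).

\begin{lemma}[Substitution Lemma]
Let $\Gamma$ and $\Delta$ be well-formed. Let $\xi$ assign to each variable of $\Gamma$ a set-level expression well-formed under $\Delta$, and suppose $\val\xi\delta\in\val\Gamma$ for all $\delta\in\val\Delta$. If $e$ is well-formed under $\Gamma$, then $\xi(e)$ is well-formed under $\Delta$, has the same carrier positions, and satisfies $\val{\xi(e)}\delta=\val e(\val\xi\delta)$.
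\end{lemma}

\begin{proof}
The last two claims follow by induction on $e$. The first follows by induction on formation. Each semantic premise is a statement about all members of $\val\Gamma$, so the equation transfers it to $\Delta$. At a binder we extend $\xi$ by a fresh variable, and we need the expressions $\xi(y)$ to remain well-formed in the longer context. This is immediate when they are variables. That case of the lemma gives weakening, which handles the general case.
\end{proof}

\section{Specializations and Isomorphism Congruence}
\label{sec:congruence}

Section~\ref{sec:support} bounds the atoms on which a value depends. Section~\ref{sec:extension} introduces specializations, the replacements of atoms that commute with $d$, and shows that there are enough of them. Section~\ref{sec:commutation} proves that they commute with the value function. Sections~\ref{sec:transport} and \ref{sec:main} deduce transportability and congruence.

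\subsection{The Support Lemma}
\label{sec:support}

We define a small set $\supp(t)$ of free atoms by recursion on rank. The support of a free atom $a$ is $\{a\}$. The support of $\pt(K,\nu)$ is the common support of the members of $K$. The support of any other pattern, or of an assignment, is the union of the supports of the atoms occurring in it. For a set $A$ of free atoms, $W_A$ is the class of patterns with support contained in $A$.

\begin{lemma}[Support Lemma]
For every assignment $\gamma$ the following hold.
\begin{itemize}
\item[(a)] If $e$ is set-level then $\supp(\val e\gamma)\subseteq\supp(\gamma)$.
\item[(b)] If $u\in\val\sigma\gamma$ then $\supp(u)$ is contained in the union of $\supp(\gamma)$ and the supports of the carriers of $u$.
\item[(c)] If $t$ is a template of $\val\sigma\gamma$ then $\supp(t)\subseteq\supp(\gamma)$.
\end{itemize}
For explicit $e$ and $\sigma$ the same statements hold with the support replaced throughout by the set of occurring atoms.
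\end{lemma}

\begin{proof}
We use induction on expressions. Part (c) follows from (b) for the same type: take a labeling $h$ by free atoms outside $\supp(t)$ and apply (b) to $t[h]$. Formulas have truth values, which contain no atoms. The other base constructs only assemble or select values obtained from their subexpressions, so (a) and (b) follow from the induction hypothesis. For a description, (a) follows from (c), because $d(K)$ has the same support as the members of $K$. For explicit expressions the same induction works for occurring atoms, since it never reaches a description.
\end{proof}

\subsection{The Extension Lemma}
\label{sec:extension}

Let $\theta$ map all atoms to patterns without names, and let it act on patterns with the names held fixed. Then
\[
N(\theta t)=N(t),\qquad\theta(\rho t)=\rho(\theta t),\qquad\theta(t[f])=(\theta t)[\theta\circ f].
\]
In particular, the image $\theta K$ of an orbit is an orbit with the same names.

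\begin{definition}[Specialization]
Such a map $\theta$ is a \emph{specialization} if for every orbit $K$ there is $\rho\in G(K)$ with
\begin{equation}
\label{eq:special}
\rho(\theta(T(K)))=T(\theta K)
\quad\mbox{and}\quad
\theta(\pt(K,\nu))=\pt(\theta K,\rho\nu)\mbox{ for all }\nu\in N(K).
\end{equation}
\end{definition}

The identity is a specialization. Every specialization satisfies
\begin{equation}
\label{eq:d}
\theta(d(K))=(\theta(T(K)))[\nu\mapsto\pt(\theta K,\rho\nu)]=d(\theta K).
\end{equation}

\begin{lemma}[Extension Lemma]
Let $\theta$ be a specialization, let $A$ be a set of free atoms, and let $g$ map some free atoms outside $A$ to basic values. Then there is a specialization $\theta'$ that agrees with $\theta$ on $W_A$ and extends $g$.
\end{lemma}

\begin{proof}
On free atoms let $\theta'$ be $g$ where $g$ is defined and $\theta$ elsewhere. We define $\theta'$ on the points $\pt(K,\nu)$ by recursion on the rank of $K$. The atoms occurring in members of $K$ have already been treated. So $\theta'K$ is defined, and it is an orbit containing both $\theta'(T(K))$ and $T(\theta'K)$. Hence some $\rho\in G(K)$ takes the first of these to the second. Choose such a $\rho$ and put $\theta'(\pt(K,\nu))=\pt(\theta'K,\rho\nu)$. If $K\subseteq W_A$, then by induction $\theta'$ agrees with $\theta$ on the members of $K$. In that case we choose the $\rho$ given by (\ref{eq:special}) for $\theta$, so that the two maps also agree on the new points.
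\end{proof}

\subsection{The Commutation Lemma}
\label{sec:commutation}

The following notion plays the role of the bijective values of \cite{M20}.

\begin{definition}
A specialization $\theta$ is \emph{faithful} on a basic value $u$ if it sends every atom occurring in $u$ to a basic value, is injective on every set occurring in $u$, and is injective on the domain of every function occurring in $u$. It is faithful on an assignment if it is faithful on each assigned value.
\end{definition}

If $\theta$ is faithful on $u$ then $\theta u$ is a basic value. Faithfulness on $u$ depends only on the restriction of $\theta$ to $W_{\supp(u)}$. The identity is faithful on every basic value.

\begin{lemma}[Commutation Lemma]
Let $\Gamma$ be well-formed, let $\gamma\in\val\Gamma$, and let $\theta$ be a specialization faithful on $\gamma$. Let $e$ be set-level and well-formed under $\Gamma$, and let $\sigma$ be a type under $\Gamma$.
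\begin{itemize}
\item[(a)] $\theta\gamma\in\val\Gamma$.
\item[(b)] $\theta$ is faithful on $\val e\gamma$, and $\theta(\val e\gamma)=\val e\theta\gamma$.
\item[(c)] Suppose $u\in\val\sigma\gamma$ and $\theta$ is faithful on the carriers of $u$. Then $\theta$ is faithful on $u$ and $\theta u\in\val\sigma\theta\gamma$. Moreover, $\theta v\neq\theta u$ for every other $v\in\val\sigma\gamma$ with the same carriers.
\item[(d)] Suppose $u'\in\val\sigma\theta\gamma$ and $A\supseteq\supp(\gamma)$ is a small set of free atoms. Then there is $u\in\val\sigma\gamma$ whose carriers are pairwise disjoint sets of free atoms outside $A$, and there is a specialization $\theta'$ that agrees with $\theta$ on $W_A$, is faithful on $u$, and sends $u$ to $u'$.
\item[(e)] If $t$ is a template of $\val\sigma\gamma$ then $\theta t$ is a template of $\val\sigma\theta\gamma$. If $t'$ is a template of $\val\sigma\gamma$ with the same names, and $(\theta t)[f]=(\theta t')[f]$ for some labeling $f$, then $t=t'$.
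\end{itemize}
\end{lemma}

\begin{proof}
We use induction on formation, proving each statement for all $\gamma$ and $\theta$ at once. We abbreviate $\gamma[x:=u]$ to $\gamma[u]$, and we begin with two reductions.

For a set-level type, (c) and (d) follow from (b). Indeed, (b) says that $\theta$ is faithful on each member of $\val\sigma\gamma$ and maps this set bijectively onto $\val\sigma\theta\gamma$.

For any type, (e) follows from (c). Let $A=\supp(\gamma)$, so that $t,t'\in W_A$ by the support lemma. Let $h$ be an injection of $N(t)$ into the free atoms outside $A$. Given a labeling $f$, the extension lemma provides $\theta'$ agreeing with $\theta$ on $W_A$ and satisfying $\theta'\circ h=f$. It is faithful on $\gamma$ and on the carriers of $t[h]$. By (c),
\[
(\theta t)[f]=\theta'(t[h])\in\val\sigma\theta\gamma.
\]
Since $f$ was arbitrary, $\theta t$ is a template. If $(\theta t)[f]=(\theta t')[f]$, then $t[h]$ and $t'[h]$ have the same carriers and the same image under $\theta'$, so they are equal by (c). Replacing each $h(\nu)$ by $\nu$ gives $t=t'$.

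We record a consequence of (e). Suppose $t[f]=t'[f']$ for two templates of $\val\sigma\gamma$. Comparing carriers shows that $N(t)=N(t')$ and that $f'=f\circ\rho$ for some $\rho\in G(t)$. Then $t[f]=(\rho t')[f]$, and (e) for the identity gives $t=\rho t'$. So if $\sigma$ is transportable, the templates from which a given member $u$ is obtained form one orbit $K(u)$. Two members $u$ and $v$ are isomorphic exactly when $K(u)=K(v)$.

It remains to prove (a) for contexts, (c) and (d) for class expressions, and (b) for set-level expressions.

\emph{Contexts.} Part (a) is trivial for the empty context. For $\Gamma;x{:}\sigma$ it follows from (a) for $\Gamma$ and (c) for $\sigma$. For $\Gamma;\Phi$ it follows from (a) for $\Gamma$ and (b) for $\Phi$.

\emph{The class $\sett$.} A member is its own carrier, so (c) is immediate. For (d), take a set $u$ of free atoms outside $A$ with the cardinality of $u'$, and apply the extension lemma to a bijection from $u$ to $u'$.

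\emph{Pair classes $\sum_{x:\sigma}\tau$.} For (c), let $u=\tuple{u_1,u_2}$. By (c) for $\sigma$, the map $\theta$ is faithful on $u_1$, and hence on $\gamma[u_1]$. Now (c) for $\tau$ at $\gamma[u_1]$ gives the first two claims. If $\tuple{v_1,v_2}$ has the same carriers and the same image as $u$, then $v_1=u_1$ by (c) for $\sigma$, and then $v_2=u_2$ by (c) for $\tau$.

For (d), let $u'=\tuple{u_1',u_2'}$. Apply (d) for $\sigma$ to obtain $u_1$ and $\theta_1$. Then apply (d) for $\tau$ to $\gamma[u_1]$, $\theta_1$, $u_2'$ and the set $A\cup\supp(u_1)$, obtaining $u_2$ and $\theta'$. The pair $\tuple{u_1,u_2}$ and the map $\theta'$ are as required.

\emph{Subclasses $S_{x:\sigma}\Phi$.} If a specialization $\theta'$ is faithful on $\gamma[u]$, then by (b) the formula $\Phi$ has the same value at $\gamma[u]$ and at its image under $\theta'$. So (c) and (d) are inherited from $\sigma$.

\emph{Set-level binders.} Consider a set-level $\sum_{x:\sigma}\tau$ or $\prod_{x:\sigma}\tau$. By the induction hypothesis, $\theta$ is faithful on $\val\sigma\gamma$ and maps it bijectively onto $\val\sigma\theta\gamma$. For each $a\in\val\sigma\gamma$ it is faithful on $\val\tau\gamma[a]$ and maps it bijectively onto $\val\tau(\theta\gamma)[\theta a]$. The action of $\theta$ on pairs and on functions is the induced bijection between the dependent sums and between the dependent products. This proves (b). For $S_{x:\sigma}\Phi$ the first bijection restricts to the subsets, by (b) for $\Phi$. For $\lambda x{:}\sigma\;e$ we apply (b) for $e$ at each $\gamma[a]$.

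\emph{Other set-level constructs.} Variables, $\bool$, connectives, pairs and projections are immediate. For application, faithfulness on a function $f$ gives $(\theta f)(\theta a)=\theta(f(a))$. For an equation, (W8) places both values in a set on which $\theta$ is injective, so they are equal exactly when their images are equal.

\emph{Quantifiers.} Let $\theta_1$ and $\theta_2$ be specializations faithful on $\gamma$, and suppose that $\forall x{:}\sigma\;\Phi$ is true at $\theta_2\gamma$. We show that it is true at $\theta_1\gamma$. Taking each of the two maps in turn to be the identity then proves (b).

Let $u'\in\val\sigma\theta_1\gamma$ and $A=\supp(\gamma)$. Part (d) gives $u$ and $\theta_1'$ with $\theta_1'u=u'$. By the extension lemma, some specialization $\theta_2'$ agrees with $\theta_2$ on $W_A$ and fixes the atoms in the carriers of $u$. By (c) it is faithful on $u$, and $\theta_2'u\in\val\sigma\theta_2\gamma$. Two uses of (b) for $\Phi$ give
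\[
\val\Phi(\theta_1\gamma)[u']=\val\Phi\gamma[u]=\val\Phi(\theta_2\gamma)[\theta_2'u]=\true.
\]

\emph{Isomorphism formulas.} Let $u$ and $v$ be the values of the two sides at $\gamma$. By the induction hypothesis $\theta$ is faithful on them, and $\theta u$ and $\theta v$ are the values at $\theta\gamma$. If $u=t[f]$ for a template $t$, then $\theta u=(\theta t)[\theta\circ f]$. Here $\theta t$ is a template by (e), and $\theta\circ f$ is a labeling by faithfulness. So $K(\theta u)=\theta K(u)$, and likewise for $v$. By (e), $\theta$ is injective on the templates of $\val\sigma\gamma$. Hence $K(u)=K(v)$ if and only if $K(\theta u)=K(\theta v)$.

\emph{Descriptions.} The premises of (W10) hold at $\gamma$ and, by (a), at $\theta\gamma$. They say that the class is nonempty and transportable and that all its members have the same orbit. Every template has a labeling and so belongs to the orbit of some member. Hence the templates of $\val\sigma\gamma$ form one orbit $K$, and those of $\val\sigma\theta\gamma$ form one orbit $K'$. By (e) we have $\theta K\subseteq K'$, so $\theta K=K'$. Equation (\ref{eq:d}) now gives $\theta(d(K))=d(K')$.

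Finally, $d(K)\in\val\sigma\gamma$ because $\nu\mapsto\pt(K,\nu)$ is a labeling. The carriers of $d(K)$ consist of points $\pt(K,\nu)$, and by (\ref{eq:special}) these are mapped injectively to atoms. So $\theta$ is faithful on $d(K)$ by (c).
\end{proof}

The last case also shows that $\Gamma\models\The(\sigma):\sigma$ under the premises of (W10). This is the description rule.

\subsection{The Transport Lemma}
\label{sec:transport}

\begin{lemma}[Transport Lemma]
Let $\sigma$ be a type under $\Gamma$ and let $\gamma\in\val\Gamma$.
\begin{itemize}
\item[(a)] If $\sigma$ is set-level or explicit, or is obtained from an explicit type as in the substitution lemma, then $\val\sigma\gamma$ is transportable.
\item[(b)] Let $b$ be an isomorphism from $u$ to $v$ in $\val\sigma\gamma$. If $u=t[f]$ for a template $t$ and a labeling $f$, then $v=t[b\circ f]$, with the composition taken sort by sort. Hence isomorphisms are closed under inverse and composition.
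\end{itemize}
\end{lemma}

\begin{proof}
For (a), each member of a set-level type is its own template, and a substitution instance denotes only classes denoted by the original type. So let $\sigma$ be explicit, let $u'\in\val\sigma\gamma$ and let $A=\supp(\gamma)$. Part (d) of the commutation lemma, for the identity, gives $u$ and $\theta'$ with $\theta'u=u'$. Enumerate the $j$th carrier of $u$ without repetition as $h([j,\alpha])$, with $\alpha$ ranging below its cardinality. Let $t$ result from $u$ by replacing each $h(\nu)$ by $\nu$. Then $u=t[h]$. By the explicit case of the support lemma, every atom occurring in $t$ occurs in $\gamma$, so $t\in W_A$.

Given a labeling $f$, choose a specialization $\theta$ that is the identity on $W_A$ and satisfies $\theta\circ h=f$. Part (c) of the commutation lemma gives $t[f]=\theta u\in\val\sigma\gamma$. So $t$ is a template. Also $u'=t[\theta'\circ h]$, and $\theta'\circ h$ is a labeling by faithfulness.

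For (b), let $b$ be given by $u=t'[f']$ and $v=t'[g']$. After permuting the names of $t'$ we may assume $f'=f$, and so $g'=b\circ f$. Part (e) of the commutation lemma gives $t'=t$.
\end{proof}

At base types our notion of isomorphism is that of \cite{M20}. The definition there asks for a value $w$ that may contain ``iso-pairs'' of basic values and that belongs to the type when these are read as additional atoms. The left and right projections $L$ and $R$ must be faithful on $w$ and must send it to $u$ and $v$. Writing $w=t[k]$ gives $u=t[L\circ k]$ and $v=t[R\circ k]$. Conversely, from $u=t[f]$ and $v=t[g]$ we obtain $w$ by labeling each name $\nu$ with the iso-pair of $f(\nu)$ and $g(\nu)$.

\subsection{Isomorphism Congruence}
\label{sec:main}

\begin{theorem}[Isomorphism Congruence with Descriptions]
\label{thm:congruence}
In the full language, suppose $\Gamma;x{:}\sigma\models e[x]:\tau$ with $\sigma$ transportable under $\Gamma$.
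\begin{itemize}
\item[(a)] If $x$ is not free in $\tau$ and $\tau$ is a transportable type under $\Gamma$, then $\Gamma\models u=_\sigma v$ implies $\Gamma\models e[u]=_\tau e[v]$.
\item[(b)] Suppose that $\sum_{x:\sigma}\tau$ is transportable under $\Gamma$, where $\tau$ may depend on $x$. Let $\gamma\in\val\Gamma$ and write $e(u)$ for $\val e\gamma[x:=u]$. Then every isomorphism from $u$ to $v$ in $\val\sigma\gamma$ extends to an isomorphism from $\tuple{u,e(u)}$ to $\tuple{v,e(v)}$ in $\val{\sum_{x:\sigma}\tau}\gamma$.
\end{itemize}
The transportability hypotheses hold whenever $\sigma$ and $\tau$ are explicit.
\end{theorem}

\begin{proof}
Fix $\gamma\in\val\Gamma$ and an isomorphism in $\val\sigma\gamma$ given by $u=t[f]$ and $v=t[g]$. Let $A=\supp(\gamma)$, let $h$ be an injection of $N(t)$ into the free atoms outside $A$, and let $u_0=t[h]$. By the extension lemma there are specializations $\theta_1$ and $\theta_2$, both the identity on $W_A$, with $\theta_1\circ h=f$ and $\theta_2\circ h=g$. They fix $\gamma$ and, by the support lemma, every template of every type at $\gamma$. So $\theta_1u_0=u$ and $\theta_2u_0=v$.

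Both maps are faithful on $\gamma[x:=u_0]$ by part (c) of the commutation lemma. By part (b) of that lemma they are faithful on $e(u_0)$, and
\[
\theta_1(e(u_0))=e(u),\qquad\theta_2(e(u_0))=e(v).
\]

For (a), write $e(u_0)=t'[k]$ with $t'$ a template of $\val\tau\gamma$. Then $e(u)=t'[\theta_1\circ k]$ and $e(v)=t'[\theta_2\circ k]$, and both $\theta_i\circ k$ are labelings by faithfulness. So $e(u)$ and $e(v)$ are isomorphic. The substitution lemma gives the stated form of the conclusion.

For (b), write $\tuple{u_0,e(u_0)}=t'[k]$ with $t'$ a template of the pair type. Its list of carriers begins with those of $u_0$, so after permuting names we may assume that $k$ extends $h$. The labelings $\theta_1\circ k$ and $\theta_2\circ k$ then extend $f$ and $g$, and they give the required isomorphism.

The last sentence is part (a) of the transport lemma.
\end{proof}

The proof of (a) treats each $\gamma$ and each pair of isomorphic values separately. In particular, taking $\tau=\bool$, a well-formed formula has the same truth value on isomorphic members of a transportable type.

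\section{The Converse of Isomorphism Congruence}
\label{sec:converse}

In this section \emph{definable} means first-order definable in $(V,\in)$ without parameters. By induction on expressions, the value function of each fixed expression is definable in $(V,\in,T)$ by a formula that does not depend on the selector $T$. For a base expression $T$ is not needed. Thus membership and isomorphism at base types are definable, uniformly in the values of the free variables.

Let $\omega$ be a closed base type. By the support lemma no atom occurs in its templates. Call a member \emph{generic} if it is $t[h]$ for a template $t$ and an injection $h$ into the free atoms. Every member of $\omega$ is isomorphic to a generic one.

\subsection{The Definability Lemma}

\begin{lemma}[Definability Lemma]
\label{lem:definability}
Let $\omega$ be a closed base type and let $D\subseteq\val\omega$ be definable and closed under isomorphism. Then there is a base formula $\Phi[z]$, well-formed under $z{:}\omega$, that is true exactly on $D$.
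\end{lemma}

\begin{proof}
\emph{Step 1: a normal form.} A \emph{carrier term} is an expression $x|p$ where $p$ is a carrier position of the type declared for $x$. A base type is \emph{plain} if, apart from the conditions of its subtypes, it is built from $\sett$, $\bool$ and carrier terms by $\sum$, $\prod$ and $S$. Let $\sigma$ be a base type under a context $\Gamma$ of base declarations. We show by induction on the size of $\sigma$ that some plain type has the same carrier positions and the same values on $\val\Gamma$.

For $\sum$, $\prod$ and $S$ we replace the constituent types. This preserves well-formedness by the substitution lemma. The constants are already plain. In the remaining cases $\sigma$ is set-level. If $\val\Gamma$ is empty we use $\bool$. If $\sigma$ is a nonempty string of projections applied to a pair expression, we cancel the innermost projection and use the induction hypothesis. Otherwise, since $\sigma$ denotes a set, it is $n|p$ with $n$ a variable or an application. We claim that it is a carrier term.

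Repeated use of part (d) of the commutation lemma gives $\gamma\in\val\Gamma$ all of whose carriers are sets of atoms. Call a value \emph{flat} if no set occurs in any member of a set occurring in it. An induction on base expressions shows that, at a flat assignment, set-level expressions have flat values and a member of a type is flat whenever its carriers are. So $\gamma$ is flat, and no set occurs in a member of a set-level type at $\gamma$. By (W7), the value of an application occurs in a member of a function type, so no set occurs in it. The value of a variable is assembled by pairing from its carriers and from members of set-level types, so sets occur in it only at carrier positions. This proves the claim. We may therefore assume that $\omega$ is plain.

\emph{Step 2: translating set theory.} We use the standard coding by well-founded relations; see for example \cite{Shu}. For $M{:}\sett$ and $E{:}M\times M\to\bool$ there is a base formula $\mathrm{WE}(M,E)$ saying that $E$ is extensional and well-founded. Such a relation has a Mostowski collapse $k$ onto a transitive set in $V$, and every transitive set in $V$ arises in this way.

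For each formula $\psi(\vec m)$ of set theory we define a base formula $\says\psi[M,E,\vec m]$, with $\vec m$ ranging over $M$. When $\mathrm{WE}(M,E)$ holds, it will be true exactly when $(V,\in)\models\psi(k(\vec m))$. Membership is translated by $E$, and equality and the connectives by themselves. The formula $\exists y\,\psi(\vec m,y)$ is translated by
\[
\exists M'{:}\sett\;\exists E'\;\exists i{:}M\to M'\;\exists y{:}M'\;\;
\mathrm{WE}(M',E')\wedge\mathrm{Emb}(i)\wedge\says\psi[M',E',i(\vec m),y].
\]
Here $\mathrm{Emb}(i)$ says that, for each $a$, the $E'$-predecessors of $i(a)$ are exactly the images of the $E$-predecessors of $a$. By well-founded induction this gives $k'\circ i=k$, where $k'$ is the collapse of $E'$. The translation is correct because every element of $V$ lies in a transitive set in $V$ that contains $k(M)$.

\emph{Step 3: coding a copy of $z$.} Let $p_1,\ldots,p_n$ be the carrier positions of $\omega$. Declare $z{:}\omega$, then $M$ and $E$, and then functions $f_j:z|p_j\to M$. For a term $y$ of a plain type $\eta$ and for $m{:}M$ we define a formula $C_\eta(y,m)$, descending from $C_\omega(z,m)$. In the descent each variable of class type is replaced by a string of projections of $z$. So every carrier term reached is some $z|p_j$, and so is $y$ when $\eta$ is $\sett$. All variables $m'$, $m_1$, $m_2$ range over $M$. Inside the corners, pairs, sets, members and graphs refer to the tagged representation.
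\begin{itemize}
\item For $\eta=\bool$ take $(y\wedge\says{m=\true})\vee(\neg y\wedge\says{m=\false})$.
\item For $\eta=z|p_j$ take $f_j(y)=m$.
\item For $\eta=\sett$ and $y=z|p_j$ take
\[
\says{m\mbox{ is a set}}\wedge\forall m'\,\bigl(\says{m'\mbox{ is a member of }m}\Leftrightarrow\exists a{:}y\;f_j(a)=m'\bigr).
\]
\item For $\eta=S_{a:\eta_1}\Psi$ take $C_{\eta_1}(y,m)$.
\item For $\eta=\sum_{a:\eta_1}\eta_2[a]$ take
\[
\exists m_1,m_2\;\;\says{m=\tuple{m_1,m_2}}\wedge C_{\eta_1}(\pi_1y,m_1)\wedge C_{\eta_2[\pi_1y]}(\pi_2y,m_2).
\]
\item For $\eta=\prod_{a:\eta_1}\eta_2[a]$, let $P$ be $\says{(m_1,m_2)\mbox{ is in the graph of }m}$ and let $Q$ be $C_{\eta_1}(a,m_1)\wedge C_{\eta_2[a]}(y(a),m_2)$. Take the conjunction of $\says{m\mbox{ is a relation with the function tag}}$ and
\[
\bigl(\forall a{:}\eta_1\;\exists m_1,m_2\;(P\wedge Q)\bigr)\wedge\bigl(\forall m_1,m_2\;(P\Rightarrow\exists a{:}\eta_1\;Q)\bigr).
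\]
\end{itemize}
Let $\delta$ define $D$. We take $\Phi[z]$ to assert that there are $M$, $E$, $f_1,\ldots,f_n$ and $m$ such that $\mathrm{WE}(M,E)$ holds, each $f_j$ is injective, each value $m'$ of each $f_j$ satisfies $\says{m'\mbox{ is an atom}}$, and $C_\omega(z,m)\wedge\says{\delta(m)}$ holds.

Both $D$ and, by Theorem~\ref{thm:congruence}, $\Phi$ are invariant under isomorphism. So it suffices to compare them at a generic member $u=t[h]$. Fix $M$, $E$ and the $f_j$ as in $\Phi$. Let $g$ replace each atom $a$ of the $j$th carrier of $u$ by $k(f_j(a))$. By induction over the six clauses, $C_\eta(y,m)$ holds exactly when $k(m)$ is the image under $g$ of the value of $y$. The induction uses the transitivity of $k(M)$, which ensures that all components, members, arguments and values of $k(m)$ lie in the range of $k$.

If $\Phi$ holds at $u$, then $k(m)=t[g\circ h]$ lies in $D$. It is isomorphic to $u$, so $u\in D$. Conversely, if $u\in D$, choose $(M,E)$ with $u\in k(M)$, and put $m=k^{-1}(u)$ and $f_j(a)=k^{-1}(a)$. These witness $\Phi$.
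\end{proof}

\subsection{The Independence Lemma}
\label{sec:independence}

\begin{lemma}[Independence Lemma]
Well-formedness and the judgments $\Gamma\models\Phi$ do not depend on the selector. If $\omega$ is a closed base type and $z{:}\omega\models\Psi:\bool$ in the full language, then the class of members of $\omega$ satisfying $\Psi$ is independent of the selector and is definable.
\end{lemma}

\begin{proof}
Let $T$ and $T'$ be selectors. The recursion in the extension lemma gives a map $\theta$ that fixes the free atoms and satisfies (\ref{eq:special}) with $T'(\theta K)$ in place of $T(\theta K)$. This map permutes the atoms. For injectivity, if $\theta$ is injective on the atoms occurring in members of $K$ and $K'$, then $\theta K=\theta K'$ implies $K=K'$. For surjectivity, if the atoms occurring in members of $K'$ lie in the range of $\theta$, then $K'=\theta K$ for some orbit $K$. Both claims therefore follow by induction on rank.

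So $\theta$ permutes the basic values and carries the templates of any class $C$ onto those of $\theta C$. Induction on expressions, using the calculation (\ref{eq:d}) for descriptions, gives
\[
\theta(\val e_T\,\gamma)=\val e_{T'}\,\theta\gamma
\]
for all $e$ and $\gamma$. Hence $\theta$ carries $\val\Gamma_T$ onto $\val\Gamma_{T'}$, and each semantic premise holds for $T$ exactly when it holds for $T'$. This proves the first claim. A generic member of $\omega$ is fixed by $\theta$, so $\Psi$ has the same value there for both selectors. By Theorem~\ref{thm:congruence} the same is true at every member.

The class in question is thus defined in $(V,\in,T)$ by a formula $\varphi(u)$ whose truth does not depend on $T$. We remove $T$ by the usual forcing argument for global choice \cite{Fel}. A \emph{condition} is a selector restricted to a small set of orbits. A condition $p$ forces a sentence $T(K)=t$ if $p(K)=t$, and it forces an atomic sentence about $\in$ or $=$ if that sentence is true. It forces a disjunction or an existential sentence if it forces some disjunct or some instance. It forces $\neg\psi$ if no extension of $p$ forces $\psi$. Forcing is preserved by extension and, for each fixed formula, is definable.

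There are $\kappa$ orbits and $\kappa$ sentences with parameters in $V$, and $\kappa$ is regular. So every condition begins an increasing $\kappa$-chain whose union $T$ is a selector and in which each sentence or its negation is eventually forced. By induction on sentences, those true in $(V,\in,T)$ are exactly those forced along the chain. Since the truth of $\varphi(u)$ does not depend on $T$, it holds exactly when some condition forces it. This is a definable property of $u$.
\end{proof}

Together with Theorem~\ref{thm:congruence} and the definability lemma, this shows that every formula of the full language in a variable of closed base type is equivalent to a base formula. In such a context descriptions add terms but no new properties.

\subsection{Constructions and the Converse Theorem}

Let $\sigma$ be a closed base type, let $\tau$ be a base type under $x{:}\sigma$, and let $\omega$ be $\sum_{x:\sigma}\tau$. We write $\tau(u)$ and $e(u)$ for the values of $\tau$ and $e$ at $x:=u$.

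\begin{definition}
A \emph{construction} is a class $R\subseteq\val\omega$ containing at least one pair $\tuple{u,y}$ for each $u\in\val\sigma$. It \emph{respects isomorphism} if, for all $\tuple{u,y}$ and $\tuple{v,y'}$ in $R$, every isomorphism from $u$ to $v$ extends to an isomorphism from $\tuple{u,y}$ to $\tuple{v,y'}$. A term $e$ with $x{:}\sigma\models e:\tau$ \emph{realizes} $R$ if $y$ is isomorphic to $e(u)$ in $\tau(u)$ whenever $\tuple{u,y}\in R$.
\end{definition}

A construction may be many-valued, and its definition may use any feature of the set-theoretic encoding of its input.

\begin{theorem}[Converse of Isomorphism Congruence]
\label{thm:converse}
Let $\sigma$ be a closed base type and let $\tau$ be a base type under $x{:}\sigma$.
\begin{itemize}
\item[(a)] A definable construction is realized by a term of the full language if and only if it respects isomorphism. The term can be taken to be $\The(S_{y:\tau}\Phi[x,y])$ with $\Phi$ a base formula.
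\item[(b)] Every term $e$ of the full language with $x{:}\sigma\models e:\tau$ realizes a definable construction.
\end{itemize}
For $\sigma=\mathrm{Two}$ and $\tau=\mathrm{Cyc}[x]$ there is a definable construction that respects isomorphism and is realized by no base term.
\end{theorem}

\begin{proof}
We first relate isomorphisms in $\omega$ to those in $\sigma$ and $\tau(u)$. Write an isomorphism in $\omega$ as $(b,c)$, where $b$ acts on the carriers of the first component and $c$ on those of the second. A template of $\omega$ is a pair $\tuple{t_1,t_2}$. Applying the support lemma to the first component of a generic member shows that only the names of the first group of carriers occur in $t_1$. So $t_1$ is a template of $\sigma$, and $b$ is an isomorphism in $\sigma$. For each labeling $f$ of $t_1$, the pattern $t_2[f]$ is a template of $\tau(t_1[f])$ once its sorts are renumbered. Part (b) of the transport lemma now shows that $(\mathrm{id},c)$ is an isomorphism from $\tuple{u,y}$ to $\tuple{u,y'}$ exactly when $c$ is an isomorphism from $y$ to $y'$ in $\tau(u)$. We call such isomorphisms \emph{vertical}.

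Suppose that $e$ realizes $R$. Let $\tuple{u,y}$ and $\tuple{v,y'}$ lie in $R$ and let $b$ be an isomorphism from $u$ to $v$. There are isomorphisms
\[
\tuple{u,y}\longrightarrow\tuple{u,e(u)}\longrightarrow\tuple{v,e(v)}\longrightarrow\tuple{v,y'}
\]
in which the outer two are vertical and the middle one extends $b$, by Theorem~\ref{thm:congruence}(b). Their composite extends $b$, so $R$ respects isomorphism.

Conversely, let $R$ be definable and respect isomorphism. Let $D$ be the class of pairs vertically isomorphic to a member of $R$. Then $D$ is a definable construction and also respects isomorphism. Extending the identity of $u$ shows that $D_u=\{y:\tuple{u,y}\in D\}$ is a single isomorphism class of $\tau(u)$.

The class $D$ is closed under all isomorphisms of $\omega$. To see this, let $(b,c)$ take $\tuple{u,y}\in D$ to $\tuple{v,y'}$, and choose $\tuple{v,y''}\in D$. Some isomorphism $(b,c')$ takes $\tuple{u,y}$ to $\tuple{v,y''}$. Composing it with the inverse of $(b,c)$ gives a vertical isomorphism from $\tuple{v,y'}$ to $\tuple{v,y''}$. So $\tuple{v,y'}\in D$.

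By the definability lemma, $D$ is defined by a base formula $\Phi[z]$. The type $S_{y:\tau}\Phi[\tuple{x,y}]$ denotes $D_u$ at $x:=u$. This class consists of all $t[f]$ for one template $t$ of $\tau(u)$, so $t$ is also a template of $D_u$ and the premises of (W10) hold. The description of this type is therefore well-formed. Its value lies in $D_u$, so it realizes $R$. This proves (a).

For (b), let $R$ be the class of members of $\omega$ satisfying
\[
\pi_2(z)=_{\tau[\pi_1(z)]}e[\pi_1(z)].
\]
It is a construction realized by $e$, and it is definable by the independence lemma.

For the last claim take $R=\val\omega$. It is definable. It respects isomorphism because a bijection between two-element sets extends to their four-cycles: match one pair of elements with corresponding images and follow the cycles. Suppose that a base term $e$ satisfied $x{:}\mathrm{Two}\models e:\mathrm{Cyc}[x]$. Let $w$ be a set of two free atoms and let $\theta$ be a specialization exchanging them. By the commutation lemma $\theta$ fixes $e(w)=\tuple{s,\tuple{r,q}}$. So $\theta$ permutes $s$, commutes with $r$, and satisfies $q\circ\theta=\theta\circ q$. It therefore acts on $s$ as an odd power of $r$, which has order four. But by the explicit case of the support lemma, only the atoms of $w$ occur in $s$, so $\theta^2$ is the identity on $s$. This is a contradiction.
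\end{proof}

When $\tau$ does not depend on $x$ we obtain the direct converse of the congruence rule.

\begin{corollary}
Let $\sigma$ and $\tau$ be closed base types and let $F:\val\sigma\to\val\tau$ be definable. Then $F$ takes isomorphic arguments to isomorphic values if and only if there is a term $e$ of the full language with $x{:}\sigma\models e:\tau$ such that $e(u)$ is isomorphic to $F(u)$ for every $u$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:congruence}(a). For the other, a template of $\sigma$ and a template of $\tau$ pair to give a template of $\sigma\times\tau$, after renumbering sorts. So any isomorphism from $u$ to $v$ can be paired with any isomorphism from $F(u)$ to $F(v)$. The graph of $F$ therefore respects isomorphism, and Theorem~\ref{thm:converse}(a) applies.
\end{proof}

\section{Summary}

Set-theoretic type theory can name a member of any transportable type that has a single isomorphism class. The names need not be functorial, yet isomorphism congruence continues to hold at all transportable types. For constructions between base types with closed domain, the resulting terms give, up to isomorphism, exactly the constructions that are definable without parameters and respect isomorphism.

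\end{document}
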